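# Total-Order and Partial-Order Search Spaces: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Minton, Bresina, and Drummond proved that the search tree of their partial-order planner UA is never larger than that of their total-order planner TO. We give a shorter proof under the same assumptions: operators are propositional, every deleted condition is a precondition, and both planners use one deterministic goal-selection rule that ignores the order of the steps. We fix an arbitrary totally ordered plan, let it dictate every choice of both planners, and observe that they can obey it for equally long. This one argument shows that the plans generated by TO are exactly the linearizations of the plans generated by UA, each occurring once.

## 1. Introduction

The usual case for partial-order planning is that one partially ordered plan can stand for many totally ordered ones. This alone does not make a search space smaller, because different partial orders may share linearizations. Minton, Bresina, and Drummond (1991, 1994) exhibited two propositional planners, TO and UA, for which the comparison can be made exact. When the two select goals by the same rule, UA's search tree is at most as large as TO's, and it can be exponentially smaller.

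Their proof, the only earlier one we know, defines a map between the trees by recursion on ancestry. An extension lemma, a mapping lemma, and an induction show that the images of the map are nonempty. A second induction, with a case analysis of sibling plans, shows that the images are disjoint. To show that UA accounts for every plan of TO takes a second extension lemma, an inverse mapping lemma, and a third induction.

This paper obtains all three facts at once. We name each step by the round in which it is introduced. A totally ordered plan then doubles as a *script* that tells either planner what to do at every choice point. A script determines at most one run of each planner, so we need only check that the planners can follow the same scripts. The check takes a few lines and rests on one lemma, which says that neither planner's next goal depends on the order of unrelated steps.

We first restate the planners, then give the theorem and its consequences. Finally, we show that the same argument covers planners whose degree of commitment lies between those of UA and TO. The complete proof of the main theorem is in Sections A.1 and A.2 and uses no outside results.

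## 2. Background

Both planners search a space of plans. Starting from a plan that only describes the problem, they repeatedly pick a false precondition and add a step that achieves it. They differ in how much they decide about the new step's position. TO fixes it completely, whereas UA orders the step only against those that it could affect or be affected by.

Our subject is the size of the resulting search trees. We work in the propositional language for which Minton et al. (1994) give their proofs. Their article also discusses time per node, search strategies, heuristics, and richer languages, which we do not revisit.

## 3. Terminology

A problem consists of an initial state, goal propositions, and a finite library of operators. Each operator has a set of preconditions, a set of added conditions, and a set of deleted conditions, all of them propositions. Whatever an operator deletes is also one of its preconditions.

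A *plan* of length $d$ has steps $\mathit{start}, O_1,\dots,O_d,\mathit{finish}$, a library operator for each $O_k$, and a strict partial order in which *start* is first and *finish* is last. The step *start* only adds the initial state, and *finish* only has the goal propositions as preconditions. The subscript of $O_k$ is a name and says nothing about the step's position. A *linearization* of a plan has the same steps and operators, and a total order that contains the plan's order.

In a totally ordered plan, a precondition $c$ of a step $O$ is *true* if some step before $O$ adds $c$ and no step strictly between the two deletes it. The *goal set* of a plan consists of the pairs $(c,O)$ such that the precondition $c$ of $O$ is false in every linearization. A plan is a *solution* if every precondition is true in every linearization. The *last deleter* for $(c,O)$ is the latest step before $O$ that deletes $c$, or *start* if there is none.

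Two distinct steps *conflict* if one adds or deletes a precondition of the other, or if one adds a condition that the other deletes. (Minton et al. say that two steps *interact* when they conflict and are unordered.)

## 4. The Two Planners

Each planner begins with the plan of length 0 and proceeds in rounds, as shown in Figure 1.

> **Round $k$**
>
> 1. **Termination check:** Compute the goal set $G$ of the current plan. Stop if it is empty.
> 2. **Goal selection:** Set $(c,O_{need})=\text{select-goal}(G)$, and let $O_{del}$ be its last deleter.
> 3. **Operator selection:** *Choose* an operator that adds $c$ for the new step $O_k$. Stop if there is none.
> 4. **Ordering selection:**
>    - **TO:** *Choose* a position between $O_{del}$ and $O_{need}$, and insert $O_k$ there.
>    - **UA:** Add the orderings $O_{del}\prec O_k\prec O_{need}$. While some step conflicts with $O_k$ and is unordered with respect to it, take such a step and *choose* whether it precedes or follows $O_k$.
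>
> Figure 1: One round of TO and of UA. Each "*choose*" is a choice point.

Orderings are closed under transitivity as they are added. UA's loop may take the conflicting steps according to any fixed rule. Both planners call the same deterministic function select-goal, which returns a member of $G$. It may consult the names and operators of the steps, but not their order.

The search trees $tree_{TO}$ and $tree_{UA}$ have one node at depth $d$ for each sequence of choices that completes $d$ rounds. That node holds the resulting plan, which has length $d$. Every level of either tree is finite.

## 5. Search Space Comparison

The two trees are related as follows.

**Partition Theorem:** Fix a problem as in Section 3, a function select-goal as in Section 4, and a depth $d$. Form one list from the plans at the depth-$d$ nodes of $tree_{TO}$. Form another by writing down, for each depth-$d$ node of $tree_{UA}$, all linearizations of its plan. Then the two lists contain the same plans, and neither has repetitions.

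For a node $U$ of $tree_{UA}$, let $\mathcal L(U)$ be the set of nodes of $tree_{TO}$ that hold linearizations of its plan. By the theorem, $|\mathcal L(U)|$ is the number of those linearizations, and every node of $tree_{TO}$ lies in exactly one $\mathcal L(U)$. Since every plan has a linearization, we obtain the two properties established by Minton et al.:

1. **Totality Property:** Each $\mathcal L(U)$ is nonempty.
2. **Disjointness Property:** If $U_1\ne U_2$, then $\mathcal L(U_1)\cap\mathcal L(U_2)=\emptyset$.

We also obtain the exact count

$$|tree_{TO}|=\sum_{U\in tree_{UA}}|\mathcal L(U)|\;\ge\;|tree_{UA}|,$$

which holds for the whole trees and for each level separately. A plan has a single linearization only if it is totally ordered. So when the trees are finite, or are cut at a common depth, their sizes are equal exactly when all of UA's plans are totally ordered.

The gap can be exponential. Take an empty initial state and goals $g_1,\dots,g_n$. For each $i$, provide one operator that adds only $g_i$ and has no preconditions. No two of the steps $O_k$ conflict, so $tree_{UA}$ is a path with $n+1$ nodes, and its plan at depth $d$ has $d!$ linearizations. Hence $tree_{TO}$ has $\sum_{d=0}^n d!$ nodes.

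To see why the theorem holds, read a totally ordered plan $S$ as a script. When a planner asks which operator to use for $O_k$, or which of two steps comes first, $S$ supplies the answer. The script is acceptable to TO in round $k$ if its step $O_k$ adds the selected condition and lies between $O_{del}$ and $O_{need}$. UA applies the same test. It then asks further ordering questions, but it accepts any answers to those. Section A.2 gives the proof.

Minton et al. compare plans up to renaming of steps, and so their definition of $\mathcal L$ needs a clause about ancestry. Our step names already record that ancestry. Section A.5 confirms that the two definitions give the same map; the size comparison does not depend on this.

## 6. Extending the Result

### 6.1 More Committed Planners

Call a planner *intermediate* if it is UA with a more liberal ordering loop. The loop may branch on any unordered pair of steps, always offering both orderings, and may exit only when all conflicting pairs are ordered. Any fixed rule may decide which pair to take and when to exit.

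**Intermediate Planner Theorem:** The Partition Theorem holds with UA replaced by any intermediate planner X that uses the same select-goal. At each depth, X has at least as many nodes as UA and at most as many as TO.

Thus UA has the smallest tree in this family. The family excludes planners that leave conflicting steps unordered. Minton et al. (1994) give one such planner, MT, whose tree can be larger than TO's.

### 6.2 Completeness

A totally ordered solution is *compact* if removing one or more of its steps $O_k$ never leaves a solution. Every solvable problem has a compact solution.

**Completeness Theorem:** After a suitable renumbering of its steps, every compact solution occurs in $tree_{TO}$ and is a linearization of a solution in $tree_{UA}$.

Both planners are therefore complete under breadth-first search. For TO we repeat the argument of Minton et al. in condensed form. The statement for UA then requires no further induction.

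## 7. Related Work

The planners, the size comparison, the count by linearizations, and the completeness results are due to Minton et al. (1991, 1994). The Agreement Lemma below is also their observation, made in Section 4 of the 1994 article, and we prove it directly. Our contribution is the argument of Section A.2, which replaces their four extension and mapping lemmas and the three inductions built on them. Barrett and Weld (1994) give a complementary comparison of other planners, based on the structure of subgoals.

The ingredients of our argument are familiar. Steering a nondeterministic planner by a known solution is a standard way to prove completeness (Chapman, 1987; Minton et al., 1994). The idea that a target plan determines every choice leading to it underlies systematicity (McAllester & Rosenblitt, 1991). Letting a fixed total order answer pairwise questions is the decision-tree view of sorting (Knuth, 1973, Section 5.3.1). Here the guiding plan need not be a solution, and it steers two planners at once.

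Kambhampati, Knoblock, and Yang (1995) treat planning as the splitting of sets of candidate action sequences. They describe UA's loop as a "pre-ordering" refinement and consider different degrees of pre-ordering. Section 6.1 takes that viewpoint. The broader principle that only the order of conflicting actions matters is basic to trace theory (Mazurkiewicz, 1977) and to the deordering of plans (see Bäckström, 1998).

## 8. Conclusions

For propositional operators that delete only their own preconditions, and a shared deterministic goal-selection rule that ignores step order, TO and UA can follow exactly the same scripts. A node of TO is reached by one script of its length, namely its own plan. A node of UA is reached by each of its linearizations. The comparison of the search spaces follows by counting the scripts in these two ways.

## Appendix A. Proofs

### A.1 Agreement Lemma

**Agreement Lemma:** A plan $U$ generated by UA and all of its linearizations have the same goal set, and the same last deleter for each goal.

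**Proof:** UA's loop ends only when the new step is ordered with respect to every step that conflicts with it. So $U$ orders every conflicting pair, and all its linearizations agree with it on these pairs.

Let $c$ be a precondition of a step $O$. In a linearization, the truth of $c$ at $O$ and the last deleter for $(c,O)$ are determined by the order of four kinds of pairs of distinct steps:

- an adder of $c$, and $O$;
- a deleter of $c$, and $O$;
- an adder of $c$ and a deleter of $c$;
- two deleters of $c$.

All of these pairs conflict, the last because a deleter of $c$ has $c$ as a precondition. So the truth value is the same in every linearization, and the last deleter is well defined in $U$ and the same in every linearization. *Q.E.D.*

### A.2 Proof of the Partition Theorem

Let $S$ be any totally ordered plan of length $d$. Say that a run of a planner *follows* $S$ if each step it introduces gets the operator that it has in $S$, and each ordering it adds holds in $S$.

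Nothing is ever retracted, so the run leading to a depth-$d$ node follows $S$ exactly when $S$ is a linearization of that node's plan. For TO, this means that the plan is $S$. At every choice point at most one alternative agrees with $S$. Hence $S$ occurs at most once on each list, and it occurs exactly when the corresponding planner can follow $S$ through $d$ rounds.

Now run the planners side by side, and suppose that both have followed $S$ through $k-1$ rounds, where $1\le k\le d$. TO holds the restriction of $S$ to the steps present so far, which is a linearization of the plan that UA holds. By the Agreement Lemma, either both stop with an empty goal set, or both select the same $c$, $O_{need}$, and $O_{del}$. In the latter case, each can follow $S$ through round $k$ if and only if

$$\text{in } S,\quad O_k \text{ adds } c \quad\text{and}\quad O_{del}\prec O_k\prec O_{need}.$$

For TO, this restates Steps 3 and 4. For UA, it is the condition for reaching the loop, and the loop is no obstacle, since it offers both orderings of each pair and one of them holds in $S$.

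So the planners follow $S$ for the same number of rounds, and $S$ is on both lists or on neither. *Q.E.D.*

### A.3 Proof of the Intermediate Planner Theorem

Sections A.1 and A.2 use two facts about UA's loop: it branches on the two orderings of a pair, and it ends with all conflicting pairs ordered. Both hold for X. So the depth-$d$ nodes of X, like those of UA, partition level $d$ of $tree_{TO}$ into nonempty blocks. This gives the upper bound.

For the lower bound, let a plan $P$ of X and a plan $U$ of UA share a linearization $S$. Every ordering that UA adds explicitly either involves *start* or joins two conflicting steps. This includes $O_{del}\prec O_k$ and $O_k\prec O_{need}$, because $O_k$ adds $c$. The plan $P$ also orders each such pair, and it does so as $S$ does, hence as $U$ does. By transitivity, the order of $P$ contains that of $U$, so every linearization of $P$ is one of $U$. Thus X's partition refines UA's and has at least as many blocks. *Q.E.D.*

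### A.4 Proof of the Completeness Theorem

Let $S$ be a compact solution. Consider the nodes of $tree_{TO}$ whose plans can be obtained from $S$ by removing zero or more steps and renumbering. The root is one. Let $T$ be the plan at a deepest one, and identify its steps with the corresponding steps of $S$.

Suppose that $T$ has a goal, and let TO select $c$, $O_{need}$, and $O_{del}$. In $S$, some step $A$ adds $c$ before $O_{need}$ with no deleter of $c$ in between. This step is absent from $T$, since otherwise $c$ would be true at $O_{need}$ in $T$. So $A\ne O_{del}$. As $O_{del}$ is either *start* or a deleter before $O_{need}$, it precedes $A$ in $S$. TO can therefore insert $A$ at the position it has in $S$, contradicting the choice of $T$.

Hence $T$ is a solution, and by compactness it is all of $S$. By the Partition Theorem, $T$ is a linearization of a plan in $tree_{UA}$. By the Agreement Lemma, every linearization of that plan has an empty goal set, so the plan is a solution. *Q.E.D.*

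### A.5 Equivalence with the Original Definition of $\mathcal L$

Write $\mathcal L'$ for the map of Minton et al. In our terms, $T\in\mathcal L'(U)$ means that $T$ has the same operator sequence as some linearization of $U$, and that either both are roots or $parent(T)\in\mathcal L'(parent(U))$.

**Naming Lemma:** Distinct linearizations of a plan generated by UA have distinct operator sequences, and $\mathcal L'=\mathcal L$.

**Proof:** Suppose that either planner selects $(c,O_{need})$ in round $k$, and let $A$ be an existing step that adds $c$. If $A$ precedes $O_{need}$, then a deleter of $c$ lies between them, because $c$ is false. So $A\prec O_{del}\prec O_k$. Otherwise $A$ is $O_{need}$, or conflicts with it and so follows it, and then $O_k\prec A$. Thus the order of $A$ and $O_k$ is forced by whether $A$ precedes $O_{need}$.

In particular, a plan generated by UA orders any two steps that have the same operator. The operator sequence therefore determines the linearization, which is the first claim.

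We prove the second claim by induction on depth; it is clear for the roots. If $T\in\mathcal L(U)$, then removing the newest step from $T$ gives $parent(T)$, which is a linearization of $parent(U)$. So $T\in\mathcal L'(U)$.

Conversely, let $T\in\mathcal L'(U)$ at depth $k\ge 1$, and let $T'$ be a linearization of $U$ with the same operator sequence as $T$. By induction, $parent(T)$ is a linearization of $parent(U)$. The older steps therefore have the same operators in $T$ and $T'$, and so $O_k$ does too. Two older steps with the same operator are ordered in $parent(U)$, hence alike in $T$ and $T'$. An older step with the operator of $O_k$ lies on the same side of $O_k$ in both, because the two parents select the same goal and agree on whether that step precedes $O_{need}$. So the $i$th occurrence of each operator is the same step in $T$ and $T'$. Hence $T=T'$ and $T\in\mathcal L(U)$. *Q.E.D.*
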